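\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\tg}{\tilde{\gamma}}

\begin{document}

\title{Half Coverage in \texttt{FlipIn}: A Short Proof of the Zhang--Zhu Cyber Insurance Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \texttt{FlipIn} model, an insurer sells proportional coverage to the defenders of a network whose devices are contested in \texttt{FlipIt} games. Assume periodic strategies, linear costs, positive cost and loss parameters, and linear network influence with discount ratio below one. Zhang and Zhu have shown that a distributed defender, or a semi-homogeneous centralized defender, is then insurable exactly when one ratio of the parameters is at least $1/2+\sqrt{2}/4$, and that the optimal contract covers half of the loss. We give a short, self-contained proof of this theorem, including the premiums and the equilibrium frequencies. One pair of first-order conditions solves the security game, and one inequality shows that every feasible coverage level lies on the same profit parabola as the level $1/2$. No division into equilibrium types or risk regimes is needed. The proof also applies to a heterogeneous centralized defender whose nodes all lie on the same side of the threshold.
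\end{abstract}

\begin{IEEEkeywords}
Cyber Insurance, Internet of Things, \texttt{FlipIt} Game, Contests, Moral Hazard, Insurability
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}
An Internet of Things (IoT) device under persistent attack may change hands many times without its owner noticing, and each compromise endangers its neighbors. Insurance transfers part of the resulting loss. It also changes how often the owner defends, and therefore how often the adversary attacks. The insurer has to price both reactions.

Zhang and Zhu \cite{ZZ} have modeled this situation by a bi-level game called \texttt{FlipIn}. An insurer chooses a premium and a coverage level $s$, and a \texttt{FlipIt} game \cite{FlipIt} is then played at each node. Their main theorem \cite[Proposition 3 and Corollary 2]{ZZ} solves the model under periodic strategies, linear costs, and linear network influence. It treats distributed defenders, who own one node each, and a centralized defender whose nodes share the same parameters. The answer is governed by a number $\delta>0$, the attacker's value-to-cost ratio divided by the defender's. A feasible contract exists if and only if
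\begin{equation}
\label{eq:threshold}
\delta\geq\bar\delta:=\frac12+\frac{\sqrt2}{4},
\end{equation}
and the optimal contract then has $s=1/2$.

The proof in \cite{ZZ} proceeds by cases. Plots of the best responses give two types of lower-level equilibrium. Since insurance can change the type, the parameters are divided into two risk regimes, and three profit formulas are computed. An appendix then solves a quadratic inequality in $s$ and tests its solutions against the boundary between the types, over three ranges of $\delta$.

In this paper, we replace the cases by two observations. First, the attacker's share of time is defined piecewise, but its gradient has a single formula. This gives the lower-level equilibrium in one step and shows that the defender's normalized cost is $\min\{1-s,\delta\}$. Second, it follows that a feasible contract satisfies
\[
\delta\geq\min\{1-s,\delta\}+s\alpha,
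\]
where $\alpha$ is the attacker's equilibrium share. This inequality forces both $\delta>1-s$ and $\delta>1/2$. The profits at $s$ and at $1/2$ are then values of one parabola with vertex at $1/2$. Thus we prove optimality first, and obtain the threshold afterwards by testing one contract. The argument uses only one-variable calculus and a geometric series, and it relies on no cited result.

\subsection{Organization of the Paper}
Section \ref{sec:related} reviews earlier work, and Section \ref{sec:model} states the model. Section \ref{sec:local} solves the lower level. Sections \ref{sec:D} and \ref{sec:C} prove the theorem for distributed and centralized defenders, and Section \ref{sec:end} concludes. The main symbols are collected below.

\begin{center}
\footnotesize
\begin{tabular}{c|l}
\hline
\multicolumn{2}{c}{Summary of Notations}\\
\hline
$p_{d,n}$, $p_{a,n}$ & Frequencies of Defense and Attack at Node $n$\\
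$c_{d,n}$, $c_{a,n}$ & Costs per Move\\
$\gamma_{d,n}$, $\gamma_{a,n}$ & Loss and Utility Parameters\\
$\alpha_n$ & Attacker's Share of Time\\
$s$, $t=1-s$, $T$ & Covered Fraction, Retained Fraction, Premium\\
$\tg_n$, $\delta_n$ & Local Loss Weight, Attacker's Relative Strength\\
$x$, $y$ & Normalized Frequencies of Defense and Attack\\
$K$, $\pi$ & Normalized Defender's Cost, Insurer's Profit\\
\hline
\end{tabular}
\end{center}

\section{Related Works}
\label{sec:related}
Models of cyber insurance are surveyed in \cite{BS,LZ}. In \cite{ZZH}, Zhang et al.\ have placed a zero-sum security game below a contract design problem, with risks coupled by an influence network as in \cite{MK}. \texttt{FlipIn} replaces that security game by \texttt{FlipIt}. More recently, Cohen et al.\ \cite{CHL} have studied interdependent risks in a different, mean-field model.

\texttt{FlipIt} was introduced by van Dijk et al.\ \cite{FlipIt}, who also found the equilibria of its periodic version. The equilibrium in our Proposition \ref{pro:local} is theirs after rescaling, and it appears as \cite[Proposition 1]{ZZ}. In \cite{JCH}, Jiao et al.\ have added an insider to the periodic game. They too describe the equilibria separately according to which player moves faster.

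Periodic \texttt{FlipIt} can be viewed as a contest. Its success function is a two-player instance of the serial contest of Alcalde and Dahm \cite{AD}, who relate its equilibria to those of the all-pay auction. When success depends only on the ratio of efforts, the first-order conditions equate that ratio with the ratio of the valuations; see Baik \cite{Baik} and Malueg and Yates \cite{MY}. We borrow this idea for the lower level.

The only earlier proof of the insurance theorem that we know is the one in \cite{ZZ}. We keep its two routine reductions, to local games and to the largest acceptable premium, and we prove both again. Our contribution is the uniform treatment of what remains. Proposition \ref{pro:local} replaces the analysis of best responses. Lemma \ref{lem:main} replaces the equilibrium shift, Lemmas 1 and 2, Proposition 2, and Appendix A of \cite{ZZ}.

\section{Problem Formulation}
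\label{sec:model}
We state the model in the form solved in \cite{ZZ}. Each node $n\in\{1,\dots,N\}$ has its own attacker and parameters $\gamma_{a,n},\gamma_{d,n},c_{a,n},c_{d,n}>0$. The strategies are the frequencies $p_{d,n},p_{a,n}\geq0$ of periodic defense and attack, and all equilibria are pure. The attacker holds the node for a share $\alpha_n=A(p_{d,n},p_{a,n})$ of the time, where
\begin{equation}
\label{eq:A}
A(x,y)=
\begin{cases}
0, & y=0,\\
y/(2x), & x\geq y>0,\\
1-x/(2y), & y>x\geq0.
\end{cases}
\end{equation}
Attacker $n$ maximizes $\gamma_{a,n}\alpha_n-c_{a,n}p_{a,n}$.

The risk levels satisfy $R_n=\alpha_n+\eta\sum_m w_{mn}R_m$. Here $0\leq\eta<1$, and $\mathbf W=(w_{mn})$ is nonnegative with zero diagonal and unit row sums.\footnote{The ranges written in \cite{ZZ} include $\eta=1$ and some zero parameters. Its solution needs the restrictions made here: $\mathbf I-\mathbf W^T$ is singular, and the formulas divide by each of the four parameters.} The expected loss at node $n$ is
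\begin{equation}
\label{eq:loss}
L_n=\gamma_{d,n}R_n=\gamma_{d,n}\sum_m w^*_{nm}\alpha_m,
\end{equation}
where $(w^*_{nm})=(\mathbf I-\eta\mathbf W^T)^{-1}=\sum_{k\geq0}\eta^k(\mathbf W^T)^k$. Every power of $\mathbf W^T$ is nonnegative with unit column sums, so
\begin{equation}
\label{eq:W}
w^*_{nm}\geq0,\qquad w^*_{nn}\geq1,\qquad \sum_m w^*_{mn}=\frac1{1-\eta}.
\end{equation}
A contract consists of a coverage level in $(0,1]$ and a nonnegative premium. Coverage level $0$ stands for no insurance.

\subsection{Defender-D}
In the distributed scenario, node $n$ has its own defender and its own contract $(s_n,T_n)$. This defender chooses $p_{d,n}$ to minimize
\[
J_n=(1-s_n)L_n+c_{d,n}p_{d,n}.
\]
Fix the coverage levels at the other nodes. Let $J_n(s_n)$ and $L_n(s_n)$ denote the values at the Nash equilibrium of the lower-level game among all defenders and attackers. Section \ref{sec:local} shows that these values are well defined, with full coverage understood as a limit. A contract is \emph{feasible} if both parties accept it:
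\begin{equation}
\label{eq:IR}
J_n(s_n)+T_n\leq J_n(0),\qquad T_n-s_nL_n(s_n)\geq0.
\end{equation}

\begin{definition}
\label{def:eq}
A defender is \emph{insurable} if a feasible contract exists. An equilibrium of the \texttt{FlipIn-D} game at node $n$ is a feasible contract of maximum profit $T_n-s_nL_n(s_n)$, together with lower-level equilibrium frequencies under that contract.
\end{definition}

\subsection{Defender-C}
In the centralized scenario, one defender bears the loss $L=\sum_nL_n$ and holds one contract $(s,T)$. This defender chooses all the $p_{d,n}$ to minimize
\[
J=(1-s)L+\sum_nc_{d,n}p_{d,n}.
\]
Feasibility, insurability, and the equilibrium of the \texttt{FlipIn-C} game are defined by \eqref{eq:IR} and Definition \ref{def:eq} with the subscript $n$ removed.

\section{Finding the Lower-Level Equilibrium}
\label{sec:local}
By \eqref{eq:loss}, the coefficient of $\alpha_n$ in the loss of the owner of node $n$ is
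\begin{equation}
\label{eq:weight}
\tg_n=
\begin{cases}
\gamma_{d,n}w^*_{nn}, & \text{Defender-D},\\
\sum_m\gamma_{d,m}w^*_{mn}, & \text{Defender-C},
\end{cases}
\end{equation}
which is positive by \eqref{eq:W}. Let $t$ be the fraction of the loss that the owner retains. The frequencies at node $n$ enter the owner's objective only through the summand $t\tg_n\alpha_n+c_{d,n}p_{d,n}$, and this summand contains no other frequencies. Hence a profile is a lower-level equilibrium exactly when it is an equilibrium of the resulting two-player game at every node.

To normalize this game, put
\begin{equation}
\label{eq:scale}
\delta_n=\frac{\gamma_{a,n}c_{d,n}}{\tg_nc_{a,n}},\qquad
(p_{d,n},p_{a,n})=\frac{\tg_n}{2c_{d,n}}\,(x,y).
\end{equation}
Scaling both arguments leaves $A$ unchanged. Divide the defender's summand by $\tg_n$ and the attacker's objective by $\tg_nc_{a,n}/c_{d,n}$, and drop the index $n$. The two players then solve
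\begin{equation}
\label{eq:game}
\min_{x\geq0}\ tA(x,y)+\frac x2,\qquad
\max_{y\geq0}\ \delta A(x,y)-\frac y2.
\end{equation}

\begin{proposition}
\label{pro:local}
Let $t,\delta>0$ and $\mu=\min\{t,\delta\}$. The game \eqref{eq:game} has exactly one Nash equilibrium,
\begin{equation}
\label{eq:xy}
x=\mu^2/\delta,\qquad y=\mu^2/t,
\end{equation}
and the defender's cost there equals $\mu$.
\end{proposition}

\begin{proof}
Against $x=0$ the attacker has no best response, since the payoff approaches its supremum $\delta$ as $y\downarrow0$ but never attains it. Against $y=0$ the defender's only best response is $x=0$. So every equilibrium has $x,y>0$.

Write $M=\max\{x,y\}$. Away from the origin, \eqref{eq:A} gives
\begin{equation}
\label{eq:grad}
A=\frac12+\frac{y-x}{2M},\qquad
(\partial_xA,\partial_yA)=\frac{(-y,\,x)}{2M^2}.
\end{equation}
This includes the diagonal, where the one-sided derivatives agree. By \eqref{eq:grad}, $A$ is convex in $x$ for $y>0$ and concave in $y$ for $x>0$. A positive pair is therefore an equilibrium if and only if it satisfies the first-order conditions
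\[
ty=M^2=\delta x.
\]
These imply $M=\max\{M^2/\delta,M^2/t\}=M^2/\mu$, so $M=\mu$ and \eqref{eq:xy} follows. Conversely, the pair \eqref{eq:xy} has $M=\mu$ and satisfies both conditions. At this pair,
\begin{equation}
\label{eq:share}
A=\frac12+\frac{\mu}{2t}-\frac{\mu}{2\delta},
\end{equation}
and hence
\[
tA+\frac x2=\mu+\frac{(t-\mu)(\delta-\mu)}{2\delta}=\mu.\qedhere
\]
\end{proof}

Let $K(s)$ and $\alpha(s)$ be the defender's cost and the attacker's share at this equilibrium when $t=1-s$. The insurer's problem needs only three facts, which follow from Proposition \ref{pro:local} and \eqref{eq:share}:
\begin{equation}
\label{eq:facts}
\begin{gathered}
K(s)=\min\{t,\delta\},\qquad \alpha(s)>0,\\
\alpha(s)=1-\frac{t}{2\delta}\quad\text{whenever } t<\delta.
\end{gathered}
\end{equation}

\begin{remark}[Full Coverage]
At $s=1$ the defender plays $x=0$, so the game \eqref{eq:game} has no equilibrium. The profit formulas of \cite{ZZ} use the limiting values $K(1)=0$ and $\alpha(1)=1$. We do the same, so that \eqref{eq:facts} holds on all of $[0,1]$. Full coverage turns out never to be optimal, and the results below are unchanged if it is excluded instead.
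\end{remark}

\section{Cyber Insurance: Defender-D}
\label{sec:D}
Write $L_n=\tg_n\alpha_n+E_n$, where
\[
E_n=\gamma_{d,n}\sum_{m\neq n}w^*_{nm}\alpha_m.
\]
The local game at a node $m\neq n$ does not involve $s_n$, so neither does $E_n$. Thus $J_n(s)=\tg_nK_n(s)+(1-s)E_n$, where the subscript on $K$, $\alpha$, or $\pi$ indicates $\delta=\delta_n$. By \eqref{eq:IR}, the largest premium that the defender accepts for coverage $s$ is
\begin{equation}
\label{eq:premium}
\tg_n\bigl(K_n(0)-K_n(s)\bigr)+sE_n\geq0.
\end{equation}
Subtracting the expected payout $s(\tg_n\alpha_n(s)+E_n)$ leaves the profit $\tg_n\pi_n(s)$, where
\begin{equation}
\label{eq:pi}
\pi(s)=\min\{1,\delta\}-\min\{1-s,\delta\}-s\alpha(s).
\end{equation}
Any lower premium earns strictly less. So $s$ belongs to a feasible contract if and only if $\pi_n(s)\geq0$, and the insurer maximizes $\pi_n$ over such $s$ and charges \eqref{eq:premium}.

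\begin{lemma}[Half Coverage and Insurability]
\label{lem:main}
If $0<\delta<\bar\delta$, then $\pi<0$ on $(0,1]$. If $\delta\geq\bar\delta$, then $s=1/2$ is the unique maximizer of $\pi$ on $(0,1]$, and the maximum is nonnegative and equals
\[
P(\delta):=\min\{1,\delta\}-1+\frac1{8\delta}.
\]
\end{lemma}

\begin{proof}
Write $t=1-s$. Substituting \eqref{eq:facts} into \eqref{eq:pi} gives
\begin{equation}
\label{eq:parabola}
\pi(s)=P(\delta)-\frac{(s-1/2)^2}{2\delta}\quad\text{whenever } t<\delta.
\end{equation}
Suppose that $\pi(s)\geq0$ for some $s\in(0,1]$. By \eqref{eq:pi},
\begin{equation}
\label{eq:key}
\delta\geq\min\{t,\delta\}+s\alpha(s).
\end{equation}
Since $s\alpha(s)>0$, this forces $t<\delta$. Then $\alpha(s)>1/2$ by \eqref{eq:facts}, and \eqref{eq:key} gives $\delta>t+s/2\geq1/2$. So \eqref{eq:parabola} applies both at $s$ and at $1/2$, and
\[
0\leq\pi(s)\leq\pi(1/2)=P(\delta),
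\]
where the second inequality is strict unless $s=1/2$.

Consequently, $\pi$ takes a nonnegative value on $(0,1]$ if and only if $\delta>1/2$ and $P(\delta)\geq0$, and $1/2$ is then its only maximizer. Since
\[
\delta P(\delta)=\min\Bigl\{\tfrac18,\ \bigl(\delta-\tfrac12\bigr)^2-\tfrac18\Bigr\},
\]
these two conditions together say that $\delta\geq\bar\delta$.
\end{proof}

The main theorem now follows by substitution.

\begin{proposition}[{Zhang and Zhu \cite[Proposition 3]{ZZ}}]
\label{pro:main}
In the model of Section \ref{sec:model}, consider the \texttt{FlipIn-D} game at node $n$, with $\tg_n=\gamma_{d,n}w^*_{nn}$ and $\delta_n$ as in \eqref{eq:scale}.
\begin{itemize}
\item If $\delta_n\geq\frac12+\frac{\sqrt2}4$, there is a unique equilibrium. It is given by
\begin{gather}
s_n^*=\frac12,\quad
T_n^*=\tg_n\Bigl(\min\{1,\delta_n\}-\frac12\Bigr)+\frac{E_n}2,
\label{eq:contract}\\
p_{d,n}^*=\frac{\tg_n^2c_{a,n}}{8\gamma_{a,n}c_{d,n}^2},\qquad
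p_{a,n}^*=\frac{\tg_n}{4c_{d,n}},
\label{eq:insured}
\end{gather}
and the insurer earns $\tg_nP(\delta_n)$.
\item If $\delta_n<\frac12+\frac{\sqrt2}4$, the defender is not insurable, so there is no equilibrium. The frequencies without insurance are
\begin{equation}
\label{eq:uninsured}
p_{d,n}^*=\frac{\gamma_{a,n}}{2c_{a,n}},\qquad
p_{a,n}^*=\frac{\gamma_{a,n}^2c_{d,n}}{2\tg_nc_{a,n}^2}.
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
Lemma \ref{lem:main} gives the threshold, the coverage level, and the profit. In the first case $t=\mu=1/2$, so \eqref{eq:premium} gives $T_n^*$ and \eqref{eq:xy} gives $(x,y)=(1/(4\delta_n),1/2)$. In the second case $t=1$ and $\mu=\delta_n$, so $(x,y)=(\delta_n,\delta_n^2)$. Rescaling by \eqref{eq:scale} yields \eqref{eq:insured} and \eqref{eq:uninsured}.
\end{proof}

The premium in \eqref{eq:contract} equals $(\tg_n+E_n)/2$ when $\delta_n\geq1$, and $\gamma_{a,n}c_{d,n}/c_{a,n}-\tg_n/2+E_n/2$ when $\delta_n<1$. These are the two insurable cases listed in \cite{ZZ}. Setting $\eta=0$ gives $\tg_n=\gamma_{d,n}$ and $E_n=0$, which is the result for unconnected devices \cite[Corollary 1]{ZZ}.

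\begin{remark}[The Whole Network]
Neither the insurability of a node nor its optimal coverage depends on the other contracts. Proposition \ref{pro:main} therefore applies at all nodes simultaneously. By \eqref{eq:share}, the shares to insert in $E_n$ are then $\alpha_m=1-1/(4\delta_m)$ at insurable nodes and $\alpha_m=\delta_m/2$ at the others.
\end{remark}

\begin{remark}[Why One Half]
For $0<x<\delta$, the attacker's first-order condition gives the response $y=\sqrt{\delta x}$. Along this curve, the defender's share $x/(2y)$ grows with $x$ at the rate $1/(4y)$. A defender who takes $y$ as fixed sees the rate $1/(2y)$, which is twice as large. Half coverage cancels this factor of two. This interpretation is not needed for the proof. It combines Dixit's observation that the weaker contestant gains by committing to less effort \cite{Dixit} with the use of contracts as commitments \cite{FJ}.
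\end{remark}

\section{Cyber Insurance: Defender-C}
\label{sec:C}
Now take the centralized weights $\tg_n$ in \eqref{eq:weight} and the corresponding $\delta_n$. Then $L(s)=\sum_n\tg_n\alpha_n(s)$ and $J(s)=\sum_n\tg_nK_n(s)$. The largest acceptable premium and the resulting profit are
\begin{equation}
\label{eq:central}
\sum_n\tg_n\bigl(K_n(0)-K_n(s)\bigr)
\quad\text{and}\quad
\sum_n\tg_n\pi_n(s).
\end{equation}

\begin{corollary}
\label{cor:C}
In the model of Section \ref{sec:model}, consider the \texttt{FlipIn-C} game.
\begin{itemize}
\item If $\delta_n\geq\bar\delta$ for every $n$, there is a unique equilibrium. It has the frequencies \eqref{eq:insured} and the contract
\[
s^*=\frac12,\qquad
T^*=\sum_n\tg_n\Bigl(\min\{1,\delta_n\}-\frac12\Bigr).
\]
\item If $\delta_n<\bar\delta$ for every $n$, the defender is not insurable, so there is no equilibrium. The frequencies without insurance are \eqref{eq:uninsured}.
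\end{itemize}
\end{corollary}

\begin{proof}
Apply Lemma \ref{lem:main} to each term of the profit in \eqref{eq:central}. In the first case, every term has its unique maximum at $1/2$ and is nonnegative there. In the second case, every term is negative on $(0,1]$. The premium comes from \eqref{eq:central}, and the frequencies are computed as in Proposition \ref{pro:main}.
\end{proof}

\subsection{Semi-homogeneous Case}
Suppose that all nodes share the parameters $\gamma_a,\gamma_d,c_a,c_d$, with no further restriction on $\mathbf W$. By \eqref{eq:W},
\[
\tg_n=\frac{\gamma_d}{1-\eta},\qquad
\delta_n=\delta:=\frac{(1-\eta)\gamma_ac_d}{\gamma_dc_a}
\]
for every $n$, so one of the two cases of Corollary \ref{cor:C} applies. The defender is insurable exactly when $\delta\geq\bar\delta$, and then
\[
s^*=\frac12,\qquad
T^*=\frac{N\gamma_d}{1-\eta}\Bigl(\min\{1,\delta\}-\frac12\Bigr).
\]
Together with \eqref{eq:insured} and \eqref{eq:uninsured}, this is \cite[Corollary 2]{ZZ}.

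\section{Conclusion}
\label{sec:end}
We have reproved the theorem of Zhang and Zhu for distributed defenders and for a semi-homogeneous centralized defender, in their periodic and linear model. The proof rests on the cost formula $K(s)=\min\{1-s,\delta\}$ and on inequality \eqref{eq:key}, which reduces insurability to a test of half coverage. It also covers a heterogeneous centralized defender whose nodes all lie on one side of the threshold. Centralized networks with nodes on both sides are outside the original theorem and outside Corollary \ref{cor:C}. The experiments in \cite{ZZ} indicate that other coverage levels can be optimal there.

\end{document}
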